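# A Newton method with memory that almost surely needs no Hessian modification

Claude

*Autonomous unpublished manuscript*

**Keywords:** unconstrained optimization, Newton's method, memory, nonconvexity

## Abstract

Newton's method with memory minimizes a weighted average of past Taylor models. On nonconvex problems, the Hessian of this average is normally modified to keep it positive definite. We ask whether the modification is needed, for a twice continuously differentiable objective with compact level sets and a random convex initial model. We show that the unmodified iteration multiplies volumes in the space of quadratic models by a constant that does not depend on the objective.

Suppose that the critical points are nondegenerate and have distinct values, and give the past a fixed weight μ. Then, with probability 1 − O(1 − μ), every model is strictly convex, every unit step gives sufficient decrease, and the iterates converge to a local minimizer. The order 1 − μ is exact when the starting region has a saddle point in its interior. Under the same assumptions, a variant that adjusts only μ converges superlinearly to a local minimizer from almost every initial model.

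## 1 Introduction

We are interested in finding a local solution of

$$\min_{x\in\mathbf R^n} f(x),$$

where $f$ has continuous gradient $g$ and Hessian $H$ but need not be convex. Let $m_k$ be the second-order Taylor polynomial of $f$ at the iterate $x_k$. Gould, Lucidi, Roma and Toint (1998) proposed to compute the step from the memory model

$$m_k^{\rm M}=(1-\mu_k)\,m_k+\mu_k\, m_{k-1}^{\rm M},\qquad 0\le\mu_k<1, \tag{1.1}$$

so that small ripples in $f$ would mislead the method less. Their convergence proof rests on two safeguards: the Hessian of $m_k^{\rm M}$ is modified to be uniformly positive definite, and a linesearch is performed. Memory enters that proof as an error that must vanish.

Our question is whether memory can do the work of these safeguards. At first sight it cannot. Each iteration in a region of negative curvature adds negative curvature to (1.1), while the weight of any convex initial model decays geometrically. A longer memory would seem only to postpone the loss of convexity.

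Later work on the same recursion either assumes convexity or enforces it. Puiu (2022) relates averages of models to averages of positive definite curvature matrices. Na, Dereziński and Mahoney (2023) analyze Hessian averaging for strongly convex functions. For nonconvex ones, O'Leary-Roseberry and Bollapragada (2024) take the absolute value of the average and shift it. With unit steps, (1.1) is also the online Newton method of Khan and Rue (2023). The closest work to ours is that of Lin, Schmidt and Khan (2020), who address the loss of definiteness in this method by adding a correction to the update. Memoryless Newton methods that avoid saddle points similarly regularize the model (Nesterov and Polyak, 2006) or transform its spectrum (Paternain, Mokhtari and Ribeiro, 2019, Simpson and Becker, 2026).

We show that the uncorrected recursion rarely loses convexity when its memory is long. Assume that $f$ has compact level sets, and put $N=n(n+3)/2$.

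1. Fix $\mu\ge\frac12$ and draw the initial model from the distribution of Section 3.1. Outside an event of probability at most $18N(1-\mu)4^{NK(1-\mu)}$, the first $K$ models are strictly convex and their unit steps pass the Armijo test. This bound does not involve $f$ (Theorem 3.3).
2. If the critical points are nondegenerate and have distinct values, then with probability $1-O(1-\mu)$ this remains true for *all* iterations, and the iterates converge to a local minimizer (Theorem 3.6).
3. Under the same generic assumption, backtracking on $\mu$ alone gives superlinear convergence to a local minimizer from almost every initial model (Theorem 3.7).
4. The order $1-\mu$ cannot be improved near any critical point with negative curvature (Theorem 4.1).

We know of no earlier global convergence result for this unmodified recursion on general nonconvex functions.

The explanation is geometric. A quadratic can approach the boundary of convexity with a bounded minimizer only if its linear term becomes orthogonal to the emerging null vector. Since descent keeps the minimizer bounded, the models must approach a set of codimension *two* in order to fail. An exact volume identity shows that few sequences of models do so. The principle that volume-preserving dynamics avoid thin sets is classical (see Aizenman, 1978). Our contribution is to show that it governs (1.1).

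Section 2 defines the iteration and its adaptive variant. Section 3 proves convergence, Section 4 gives the lower bound, and Section 5 discusses what remains open.

## 2 An unmodified algorithm with memory

Choose a point $x_0$ and a positive definite matrix $B_0$, and start (1.1) from

$$m_{-1}^{\rm M}(x)=f(x_0)+\tfrac12\langle x-x_0,B_0(x-x_0)\rangle .$$

This replaces the choice $\mu_0=0$ of Gould et al., which may give a nonconvex first model. Let $B_k$ be the Hessian of $m_{k-1}^{\rm M}$ and $x_k$ its minimizer. Write $z_k=(x_k,B_k)$, $g_k=g(x_k)$ and

$$h_k=1-\mu_k .$$

Since the gradient of $m^{\rm M}_{k-1}$ vanishes at $x_k$, the gradient of $m_k^{\rm M}$ there is $h_kg_k$. Minimizing $m_k^{\rm M}$ therefore gives

$$B_{k+1}=\mu_kB_k+h_kH(x_k),\qquad s_k=-h_kB_{k+1}^{-1}g_k,\qquad x_{k+1}=x_k+s_k. \tag{2.1}$$

This reduction is known (see Puiu, 2022).

Fix $\gamma\in(0,\frac12)$. We call iteration $k$ *successful* if

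$$B_{k+1}\succ0\quad\text{and}\quad f(x_k+s_k)\le f(x_k)+\gamma\langle g_k,s_k\rangle . \tag{2.2}$$

The unit step then also passes the linesearch test of Gould et al., which uses $h_kg_k$ in place of $g_k$.

The *fixed-memory iteration* is (2.1) with $\mu_k=\mu\in(0,1)$ and $h_k=h=1-\mu$ for all $k$. It never evaluates $f$ and has no safeguard. To see how it reacts to negative curvature, take $n=1$ and suppose that $f(x)=-\frac12x^2$ near the origin. Then $B_{k+1}x_{k+1}=\mu B_kx_k$ in that region. As $B_k$ falls towards zero, the iterate is thrown out of the region responsible for the fall, unless $x_0$ is extremely small.

We also consider a variant that enforces (2.2) by lengthening the memory. It tries runs of several steps and returns to their starting point on failure, an idea borrowed from the watchdog technique of Chamberlain, Powell, Lemaréchal and Pedersen (1982).

**Algorithm with adaptive memory**

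**Step 0:** Choose $x_0$, $B_0\succ0$ and $\gamma\in(0,\frac12)$. Set $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise let $\mu$ be the largest of $\frac12,\frac14,\frac18,\dots$ not exceeding $\langle g_k,B_k^{-1}g_k\rangle^{1/2}$. If the iteration from $z_k$ with this weight is successful, accept it, add one to $k$ and repeat Step 1.

**Step 2:** Find the smallest $j\ge1$ such that $2^j$ consecutive iterations from $z_k$ with weight $\mu=1-2^{-j}$ are all successful. Accept them, add $2^j$ to $k$ and go to Step 1.

**End of algorithm**

Every matrix used is a convex combination of $B_0$ and exact Hessians at accepted iterates. No eigenvalue floor, direction of negative curvature or Lipschitz constant is needed. Unlike Gould et al., we do not force $\mu_k$ to be small after a short step.

## 3 Convergence theory

We first study how (2.1) acts on sets of models, which controls failures over a finite horizon. We then show that, for generic objectives, a finite horizon is all that matters. Throughout this section we assume the following.

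**AS0:** $f$ is twice continuously differentiable, and its level sets $\{x: f(x)\le c\}$ are compact.

### 3.1 The volume of a set of models

Let $\mathcal P$ be the set of pairs $(x,B)$ with $B$ symmetric positive definite. Its dimension is $N=n+n(n+1)/2$. For a Borel set $\mathcal A\subseteq\mathcal P$, define

$$\operatorname{vol}(\mathcal A)=\int_{\mathcal A}\det B\;dx\,dB,\qquad dB=\prod_{i\le j}dB_{ij}.$$

This is Lebesgue measure on the coefficients $(Bx,B)$ of the quadratic with Hessian $B$ and minimizer $x$. It has the same null sets as $dx\,dB$.

Let $\Phi_\mu$ be the map $z_k\mapsto z_{k+1}$ given by (2.1) with weight $\mu=1-h$. Its domain is the open set

$$\mathcal D_\mu=\{(x,B)\in\mathcal P:\ \mu B+hH(x)\succ0\}.$$

**Lemma 3.1** *Let $\mu\in(0,1)$. For every Borel set $\mathcal A\subseteq\mathcal D_\mu$,*

$$\operatorname{vol}(\Phi_\mu(\mathcal A))\le\mu^N\operatorname{vol}(\mathcal A), \tag{3.1}$$

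*with equality if $\Phi_\mu$ is injective on $\mathcal A$. Moreover, the preimage of a null set under $\Phi_\mu$ is null.*

**Proof.** Write $\Phi_\mu=\Theta\circ\Psi$, where

$$\Psi(x,B)=(x,\ \mu B+hH(x)),\qquad \Theta(x,C)=(x-hC^{-1}g(x),\ C).$$

The map $\Psi$ is a homeomorphism. For fixed $x$ it is a dilation by $\mu$ followed by a translation, so by Fubini's theorem it multiplies Lebesgue measure by $\mu^{N-n}$.

The map $\Theta$ is continuously differentiable with a block triangular derivative. At $(x,C)=\Psi(x,B)$, its Jacobian determinant is

$$\det\big(I-hC^{-1}H(x)\big)=\frac{\det(C-hH(x))}{\det C}=\mu^n\,\frac{\det B}{\det C}>0 .$$

Thus $\Theta$ is a local diffeomorphism on $\Psi(\mathcal D_\mu)$. It follows that $\Phi_\mu(\mathcal A)$ is Borel and that preimages of null sets are null. Changing variables gives

$$\operatorname{vol}(\Phi_\mu(\mathcal A))\le\int_{\Psi(\mathcal A)}\det C\cdot\mu^n\frac{\det B}{\det C}\,dx\,dC=\mu^N\int_{\mathcal A}\det B\,dx\,dB,$$

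with equality in the injective case. □

We now specify the random start. Fix a level $\bar f>\min f$, and put

$$\Omega=\{x:f(x)\le\bar f\},\qquad \Delta=\bar f-\min f .$$

Let $L>0$ be any upper bound for the spectral norm $\|H(x)\|$ on the convex hull of $\Omega$, and define

$$\mathcal Z=\{(x,B):x\in\Omega,\ 0\prec B\preceq LI\},\qquad \Pr(\mathcal A)=\frac{\operatorname{vol}(\mathcal A\cap\mathcal Z)}{\operatorname{vol}(\mathcal Z)}.$$

All probabilities refer to $z_0$ drawn from $\Pr$. This choice gives clean constants, but it need not be sampled exactly. Any distribution with a bounded density and compact support in $\mathcal P$ is at most a constant multiple of $\Pr$ when $\bar f$ and $L$ are large enough. Our upper bounds on the failure probability then hold for it, multiplied by that constant.

A successful iteration from $z_k\in\mathcal Z$ has $B_{k+1}\preceq LI$. Hence $z_{k+1}\in\mathcal Z$ and

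$$f(x_k)-f(x_{k+1})\ge\frac{\gamma h_k}{L}\|g_k\|^2. \tag{3.2}$$

The next lemma confines failure to a set of probability $O(h^2)$.

**Lemma 3.2** *Let $h=1-\mu\in(0,\frac12]$ and $\mathcal G=\{(x,B)\in\mathcal Z: B\succeq6LhI\}$. Then every iteration with weight $\mu$ from a point of $\mathcal G$ is successful, $\Phi_\mu$ is injective on $\mathcal G$, and*

$$\Pr(\mathcal Z\setminus\mathcal G)\le18N^2h^2. \tag{3.3}$$

**Proof.** Let $(x,B)\in\mathcal G$ and $C=\mu B+hH(x)$. Then $C\succeq2LhI$, so the step $s=-hC^{-1}g(x)$ satisfies

$$\langle g(x),s\rangle=-\langle s,Cs\rangle/h\le-2L\|s\|^2 .$$

If $s=0$, (2.2) is trivial. Otherwise let $t$ be the largest number in $[0,1]$ such that the segment $[x,x+ts]$ lies in $\Omega$. It is positive because $s$ is a descent direction, and

$$f(x+ts)-f(x)\le t\langle g(x),s\rangle+\tfrac12Lt^2\|s\|^2\le\tfrac34t\langle g(x),s\rangle<0 .$$

Thus $x+ts$ is interior to $\Omega$, which forces $t=1$. The same inequality then gives (2.2).

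If $(x,B)$ and $(x',B')$ in $\mathcal G$ have the same image, they give the same $C$, and

$$\|x-x'\|=h\|C^{-1}(g(x)-g(x'))\|\le\tfrac12\|x-x'\| .$$

Hence $x=x'$, and then $B=B'$.

To prove (3.3), scale $B$ by $1/L$ and consider, for $\delta\in[0,1]$,

$$W(\delta)=\int_{\delta I\preceq B\preceq I}\det B\,dB=(1-\delta)^{N-n}\int_{0\preceq U\preceq I}\det\big(\delta I+(1-\delta)U\big)\,dU .$$

Expanding the determinant in the eigenvalues of $U$ gives

$$W(\delta)=\sum_{j=0}^n a_j\,\delta^j(1-\delta)^{N-j},\qquad a_j\ge0,\quad a_0=W(0).$$

The matrices $0\preceq B\preceq I$ with $\lambda_{\min}(B)<\delta$ have determinant at most $\delta$. They occupy a fraction $1-(1-\delta)^{N-n}$ of the Lebesgue measure of $\{0\preceq B\preceq I\}$. Therefore $W(0)-W(\delta)=O(\delta^2)$, so that $0=W'(0)=a_1-Na_0$. Consequently

$$1-\frac{W(\delta)}{W(0)}\le1-(1-\delta)^N-N\delta(1-\delta)^{N-1}\le\binom N2\delta^2 .$$

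The last inequality is the union bound for at least two of $N$ independent events of probability $\delta$ to occur. Taking $\delta=6h$ proves (3.3) when $6h\le1$. Otherwise (3.3) is trivial. □

Summing over the iterations now gives our first result.

**Theorem 3.3** *Assume AS0, and let $h=1-\mu\in(0,\frac12]$ and $K\ge1$. With probability at least*

$$1-18N\,4^{NKh}\,h, \tag{3.4}$$

*the first $K$ fixed-memory iterations are successful and*

$$\min_{0\le k<K}\|g_k\|^2\le\frac{L\Delta}{\gamma Kh}.$$

**Proof.** Let $\mathcal A_k$ be the set of $z_0\in\mathcal Z$ for which $z_0,\dots,z_{k-1}\in\mathcal G$ and $z_k\notin\mathcal G$. By Lemma 3.2, $\Phi_\mu^k$ maps $\mathcal A_k$ into $\mathcal Z\setminus\mathcal G$, and each of its $k$ stages is injective. Lemma 3.1 and (3.3) give

$$\mu^{Nk}\Pr(\mathcal A_k)\le18N^2h^2 .$$

We have $\mu^{-N}-1\ge Nh$, and $\mu\ge4^{-h}$ because $h\le\frac12$. Hence

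$$\sum_{k=0}^{K-1}\Pr(\mathcal A_k)\le18N^2h^2\,\frac{\mu^{-NK}-1}{\mu^{-N}-1}\le18N\,4^{NKh}\,h .$$

Outside these sets, $z_0,\dots,z_{K-1}$ lie in $\mathcal G$, so the first $K$ iterations are successful. The gradient bound follows by summing (3.2). □

Observe that $B_0$ has weight $\mu^K\le e^{-Kh}$ in $B_K$. We may fix $Kh$ so large that this weight is negligible, and (3.4) still tends to one as $h\to0$. The convexity of the models is thus not explained by what remains of $B_0$.

### 3.2 Global convergence

To pass to infinitely many iterations, we add an assumption.

**AS1:** The Hessian is nonsingular at every critical point of $f$, and different critical points have different objective values.

This is generic: for any twice continuously differentiable $f$, it holds for $f(x)-\langle a,x\rangle$ for almost every $a$. Indeed, Sard's theorem applied to $g$ gives nonsingularity. The critical points then lie on countably many differentiable branches $y_i(a)$, whose critical values have gradients $-y_i(a)$. Two different critical points can therefore share a value only for $a$ in a countable union of hypersurfaces.

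Under AS1, the compact set $\Omega$ contains finitely many critical points $y_1,\dots,y_q$. Let $\sigma\in(0,L]$ be the smallest absolute value of an eigenvalue of any $H(y_i)$. Choose closed balls $U_i$ centred at $y_i$, so small that the compact intervals $f(U_i)$ are pairwise disjoint and

$$\|H(x)-H(y_i)\|\le\sigma/10\qquad(x\in U_i). \tag{3.5}$$

When $y_i$ is a local minimizer, we call

$$\mathcal T_i=\{(x,B):x\in U_i,\ \|B-H(y_i)\|\le\sigma/5\}$$

its *trap*. The next two lemmas are deterministic and allow arbitrary weights $\mu_k\in(0,1)$.

**Lemma 3.4** *Assume AS0 and AS1. If $z_k\in\mathcal T_i$, then all later pairs generated by (2.1) lie in $\mathcal T_i$. If also $\sum_k h_k=\infty$, then $x_k\to y_i$, $B_k\to H(y_i)$, and $e_k=x_k-y_i$ satisfies*

$$e_{k+1}=\mu_ke_k+o(\|e_k\|).$$

**Proof.** By (3.5) and convexity of the norm, $\|B_{k+1}-H(y_i)\|\le\sigma/5$. Thus $B_{k+1}\succeq\frac45\sigma I$. Write $g_k=\bar H_ke_k$, where $\bar H_k=\int_0^1H(y_i+te_k)\,dt$. Then

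$$e_{k+1}=\mu_ke_k+h_kB_{k+1}^{-1}(B_{k+1}-\bar H_k)e_k . \tag{3.6}$$

Since $\|B_{k+1}-\bar H_k\|\le\frac25\sigma$, we obtain $\|e_{k+1}\|\le(1-\frac12h_k)\|e_k\|$. This proves invariance, and shows that $x_k\to y_i$ when $\sum h_k=\infty$. In that case

$$\|B_{k+1}-H(y_i)\|\le(1-h_k)\|B_k-H(y_i)\|+h_k\,o(1),$$

which implies $B_k\to H(y_i)$. The last claim follows from (3.6). □

We next show that successful iterations reach a trap within a bounded total weight, however close they pass to saddle points.

**Lemma 3.5** *Assume AS0 and AS1. There is a constant $T$, depending only on $f$, $\mathcal Z$ and $\gamma$, with the following property. If $z_0\in\mathcal Z$, the first $K$ iterations are successful and $\sum_{k<K}h_k\ge T$, then $z_k$ lies in a trap for some $k<K$.*

**Proof.** Choose $\theta>0$ smaller than the distance between any two of the intervals $f(U_i)$. Choose $\epsilon>0$ such that $\|g\|\ge\epsilon$ on $\Omega\setminus\bigcup_iU_i$. Set

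$$\omega=\frac{\sigma}{40L}<1,\qquad\tau=2+\log\frac1\omega,\qquad T=M(\tau+1),$$

where $M$ is a positive integer with $\Delta/M<\min[\theta,\gamma\epsilon^2\omega/L]$.

Because $h_k<1$, the first $K$ indices contain $M$ disjoint blocks of consecutive indices, each with $\sum h_k\in[\tau,\tau+1)$. Over one of these blocks, $f$ decreases by at most $\Delta/M$. Let $\ell$ be its first index.

Since $\Delta/M<\theta$, the iterates of this block meet at most one of the balls. By (3.2), the indices in the block whose iterates lie outside all the balls have $\sum h_k\le\omega$. The block therefore meets exactly one ball $U_i$. Let $k$ be its last index with $x_k\in U_i$. Then

$$\sum_{j=\ell}^{k-1}h_j\ge\tau-\omega-1\ge\log\frac1\omega .$$

Now $B_k$ is a convex combination of $B_\ell$ and $H(x_\ell),\dots,H(x_{k-1})$, all of norm at most $L$. The coefficient of $B_\ell$ is $\prod_{j=\ell}^{k-1}(1-h_j)\le\omega$, and that of $H(x_j)$ is at most $h_j$. Separating $B_\ell$, the iterates outside $U_i$ and those inside, we find

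$$\|B_k-H(y_i)\|\le2L\omega+2L\omega+\sigma/10=\sigma/5 .$$

But $B_k\succ0$, so every eigenvalue of $H(y_i)$ exceeds $-\sigma/5$. By the definition of $\sigma$, they are all at least $\sigma$. Thus $y_i$ is a local minimizer and $z_k\in\mathcal T_i$. □

We can now prove the main result.

**Theorem 3.6** *Assume AS0 and AS1. There is a constant $\kappa$, depending only on $f$, $\mathcal Z$ and $\gamma$, such that for every $\mu\in(0,1)$ the following holds with probability at least $1-\kappa(1-\mu)$. Every fixed-memory iteration is successful, the iterates converge to a local minimizer $x_*$, and*

$$x_{k+1}-x_*=\mu\,(x_k-x_*)+o(\|x_k-x_*\|).$$

**Proof.** Put $\bar h=2\sigma/(15L)$ and $\kappa=\max[1/\bar h,\ 18N4^{N(T+1)}]$. There is nothing to prove if $h>\bar h$.

Otherwise let $K=\lceil T/h\rceil$, so that $T\le Kh\le T+1$. By Theorem 3.3, the first $K$ iterations are successful with probability at least $1-\kappa h$. In that event, Lemma 3.5 gives $z_k\in\mathcal T_i\cap\mathcal Z$ for some $k<K$ and some $i$.

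Since $6Lh\le\frac45\sigma$, we have $\mathcal T_i\cap\mathcal Z\subseteq\mathcal G$. By Lemmas 3.2 and 3.4, an iteration from this set is successful and remains in it. Hence all later iterations are successful, and Lemma 3.4 gives the convergence and its rate. □

Adapting the memory reduces the exceptional set to a null set. The proof pulls a null set back along the iterations, as Lee, Simchowitz, Jordan and Recht (2016) do for gradient descent.

**Theorem 3.7** *Assume AS0. For almost every $z_0\in\mathcal P$, the algorithm with adaptive memory has the following properties.*

*(i) Every execution of Step 2 terminates. Either the algorithm stops at a critical point or $\liminf_k\|g_k\|=0$.*

*(ii) If AS1 holds, the iterates converge to a local minimizer and Step 2 is executed only finitely often. The convergence is Q-superlinear, and it is Q-quadratic if $H$ is Lipschitz continuous near the limit.*

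**Proof.** Let $\mathcal N$ be the set of pairs from which Step 2 would not terminate. Theorem 3.3 with $h=2^{-j}$ and $K=2^j$ gives $\Pr(\mathcal N)\le18N4^N2^{-j}$ for every $j\ge1$. Thus $\mathcal N\cap\mathcal Z$ is null. Countably many sets $\mathcal Z$ cover $\mathcal P$, so $\mathcal N$ is null. Under AS1, add to $\mathcal N$ the null set of pairs with $g(x)=0$.

Each accepted pair is the image of $z_0$ under a finite composition of maps $\Phi_\mu$ with rational $\mu\in(0,1)$. There are countably many such compositions. By Lemma 3.1, the preimage of $\mathcal N$ under each is null. Hence, for almost every $z_0$, no accepted pair lies in $\mathcal N$. Fix such a $z_0$, and choose $\mathcal Z$ to contain it.

Every acceptance in Step 1 or Step 2 adds at least $\frac12$ to $\sum h_k$. If the algorithm does not stop, this sum diverges, while $\sum h_k\|g_k\|^2$ converges by (3.2). This proves (i).

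Under AS1 the algorithm does not stop. Lemmas 3.5 and 3.4 then give $x_k\to x_*$ and $B_k\to H(x_*)\succ0$ for a local minimizer $x_*$.

Consider the trial pair $(x^+,B^+)$ formed in Step 1 at a large index $k$. Its weight satisfies $\mu=O(\|e_k\|)$, and

$$\|B^+-\bar H_k\|\le2L\mu+\|H(x_k)-\bar H_k\| .$$

By (3.6), $\|x^+-x_*\|$ is $o(\|e_k\|)$, and it is $O(\|e_k\|^2)$ in the Lipschitz case. Taylor expansion at $x_*$ now gives

$$f(x^+)-f(x_k)-\gamma\langle g_k,x^+-x_k\rangle=-(\tfrac12-\gamma)\langle e_k,H(x_*)e_k\rangle+o(\|e_k\|^2),$$

which is negative for large $k$. From then on, every trial in Step 1 is accepted, and (ii) follows. □

Two features of the analysis deserve comment. First, Theorem 3.3 uses no modulus of continuity of $H$. For a given bound $L$, it is unaffected by the frequency of any ripples in $f$, or by how much of $\Omega$ has an indefinite Hessian. In this sense it confirms the robustness that Gould et al. expected from memory.

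Second, Lemma 3.1 gives the same factor for every objective. Suppose that iteration $k$ uses the derivatives of its own twice continuously differentiable function $f_k$, such as a subsampled objective. Suppose also that the $f_k$ are chosen independently of $z_0$ and have Hessians bounded by $L$ on the convex hull of $\Omega$. The proof of Theorem 3.3, with $x_k\in\Omega$ added to the definition of $\mathcal A_k$, still applies. It bounds by $18N4^{NKh}h$ the probability that definiteness is lost within $K$ iterations and before the iterates leave $\Omega$.

## 4 A lower bound on the probability of failure

We now show that the order $1-\mu$ is attained near every critical point with negative curvature, however well conditioned the initial matrix is. The idea is to run the iteration backwards from models that are about to fail.

**Theorem 4.1** *Let $f$ be twice continuously differentiable, and let $x_*$ be a critical point at which $H_*=H(x_*)$ has a negative eigenvalue. Let $\bar B\succ0$, and let $\mathcal U\subseteq\mathcal P$ be an open neighbourhood of $(x_*,\bar B)$. There is $c>0$ such that, for all $\mu<1$ close enough to one, the fixed-memory iteration loses positive definiteness from a set of starts in $\mathcal U$ of volume at least $c(1-\mu)$.*

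**Proof.** We may take $x_*=0$ and $h\le\frac12$. Let $\bar t\in(0,1)$ be such that

$$\bar C=(1-\bar t)\bar B+\bar tH_*$$

is positive semidefinite and singular. Then $\bar C-\bar tH_*=(1-\bar t)\bar B$. By continuity, there are $a>0$ and $0<\zeta<\min[\bar t,a/4]$ such that

$$C-\bar tH_*\succeq2aI\quad\text{and}\quad\Big(y,\ \frac{C-tH_*+E}{1-t}\Big)\in\mathcal U \tag{4.1}$$

whenever $C$ and $E$ are symmetric, $\|C-\bar C\|$, $\|E\|$ and $\|y\|$ are at most $\zeta$, and $t\in[\bar t-\zeta,\bar t]$.

Choose $r\in(0,\zeta]$ such that $\|H(y)-H_*\|\le\zeta$ for $\|y\|\le r$. On this ball, $\phi(y)=g(y)-H_*y$ satisfies $\|\phi(y)\|\le\zeta r$, and $\|g(y)-H(y)y\|\le2\zeta r$. Put

$$\Lambda=\|H_*\|+\zeta,\qquad r_0=\frac{r}{2(1+\Lambda/a)},$$

$$\mathcal F=\{(y,C):\ \|y\|\le r_0,\ \|C-\bar C\|\le\zeta,\ 0<\lambda_{\min}(C)\le ah\}.$$

*The set $\mathcal F$ has volume at least $c_1h^2$.* Within $\zeta/2$ of $\bar C$ there is a positive semidefinite matrix of rank $n-1$. After permuting coordinates, its leading block of order $n-1$ is positive definite. Near this matrix, parametrize $C$ by its leading block $P$, the off-diagonal part $v$ of its last column, and the Schur complement $\xi=C_{nn}-\langle v,P^{-1}v\rangle$. (If $n=1$, take $\xi=C$.)

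This change of variables has unit Jacobian. Also $\det C=\xi\det P$, and $0<\lambda_{\min}(C)\le\xi$ when $\xi>0$. Integrating over $(P,v)$ in a small fixed ball and $\xi\in(0,ah]$ gives $\operatorname{vol}(\mathcal F)\ge c_1h^2$ for small $h$, with $c_1>0$ independent of $h$.

*Definiteness is lost from $\mathcal F$.* Let $(y,C)\in\mathcal F$, and let $u$ be a unit eigenvector for $\lambda_{\min}(C)$. By (4.1), $\bar t\langle u,H_*u\rangle\le ah-2a$, so $\langle u,H_*u\rangle\le-\frac32a$. Hence

$$\langle u,(\mu C+hH(y))u\rangle\le ah+h(-\tfrac32a+\zeta)<0 .$$

*Every point of $\mathcal F$ can be traced back to $\mathcal U$.* Let $(y_0,C)\in\mathcal F$. Interpolating between $C\succ0$ and (4.1) gives

$$C-tH_*\succeq2atI\qquad(0\le t\le\bar t). \tag{4.2}$$

Set $t_j=1-\mu^j$, $w_j=t_{j+1}-t_j=h\mu^j$ and $A_0=C$. As long as $t_{j+1}\le\bar t$, we construct $y_{j+1}$ with $\|y_{j+1}\|\le r$ and $A_{j+1}$ such that

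$$A_jy_j=A_jy_{j+1}-w_jg(y_{j+1}),\qquad A_{j+1}=A_j-w_jH(y_{j+1}). \tag{4.3}$$

These relations imply

$$A_{j+1}y_{j+1}-A_jy_j=w_j\big(g(y_{j+1})-H(y_{j+1})y_{j+1}\big).$$

If the construction has reached index $j$, summation therefore yields

$$\|A_j-(C-t_jH_*)\|\le\zeta t_j,\qquad\|A_jy_j-Cy_0\|\le2\zeta rt_j . \tag{4.4}$$

Let $G=A_j-w_jH_*$. By (4.2) and (4.4), $G\succeq at_{j+1}I$ and $\|G-C\|\le\Lambda t_{j+1}$. The first equation in (4.3) says that $y_{j+1}$ is a fixed point of

$$y\mapsto y_0+G^{-1}\big[(C-G)y_0+(A_jy_j-Cy_0)+w_j\phi(y)\big].$$

For $\|y\|\le r$, the right-hand side has norm at most $r_0+(\Lambda r_0+2\zeta r)/a\le r$. Brouwer's theorem supplies $y_{j+1}$, which completes the induction.

The matrices $D_j=\mu^{-j}A_j$ are positive definite by (4.2) and (4.4). Equations (4.3) state exactly that

$$\Phi_\mu(y_{j+1},D_{j+1})=(y_j,D_j).$$

Furthermore, (4.1) and (4.4) give $(y_J,D_J)\in\mathcal U$ whenever $t_J\in[\bar t-\zeta,\bar t]$.

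*Counting the failures.* Since $t_j$ increases from $0$ to $1$ in increments of at most $h$, there are at least $\lfloor\zeta/h\rfloor$ such indices $J$. For each of them, let $\mathcal E_J$ be the set of starts in $\mathcal U$ for which $B_{J+1}$ is the first matrix that is not positive definite.

These sets are disjoint, and we have shown that $\Phi_\mu^J(\mathcal E_J)\supseteq\mathcal F$. By (3.1), each has volume at least $c_1h^2$. Their union has volume at least $c_1h^2\lfloor\zeta/h\rfloor\ge\frac12c_1\zeta h$ for small $h$. □

Suppose that AS0 and AS1 hold and that the interior of $\Omega$ contains a critical point other than a local minimizer. Taking $\mathcal U\subseteq\mathcal Z$, Theorems 3.6 and 4.1 show that the probability of ever meeting an unsuccessful iteration is of exact order $1-\mu$ as $\mu\to1$.

## 5 Conclusion and perspectives

For generic objectives with compact level sets, memory can itself make Newton's method globally convergent to local minimizers. With a fixed weight and a random initial model, the failure probability is $O(1-\mu)$, and this order is sharp near saddle points. With an adaptive weight, the failure probability is zero and fast local convergence is retained.

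These results do not establish efficiency. The constant in (3.4) grows exponentially with $NKh$, we have not bounded the total work of the adaptive algorithm, and we report no numerical experiments. The proofs also need randomness in $B_0$ as well as in $x_0$. It remains open for which objectives one may fix $B_0=I$, whether distinct critical values are necessary, and whether some rule for $\mu_k$ admits a polynomial complexity bound.

## References

M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbf R^n$. *Duke Mathematical Journal*, **45**, 809–813, 1978.

R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal and H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Mathematical Programming Study*, **16**, 1–17, 1982.

N. I. M. Gould, S. Lucidi, M. Roma and Ph. L. Toint. A linesearch algorithm with memory for unconstrained optimization. Technical Report RAL-TR-1998-003, Rutherford Appleton Laboratory, 1998.

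M. E. Khan and H. Rue. The Bayesian learning rule. *Journal of Machine Learning Research*, **24**, 2023. arXiv:2107.04562.

J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *Conference on Learning Theory*, 2016.

W. Lin, M. Schmidt and M. E. Khan. Handling the positive-definite constraint in the Bayesian learning rule. *International Conference on Machine Learning*, 2020. arXiv:2002.10060.

S. Na, M. Dereziński and M. W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. *Mathematical Programming*, **201**, 2023. arXiv:2204.09266.

Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, **108**, 177–205, 2006.

T. O'Leary-Roseberry and R. Bollapragada. Fast unconstrained optimization via Hessian averaging and adaptive gradient sampling methods. arXiv:2408.07268, 2024.

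S. Paternain, A. Mokhtari and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM Journal on Optimization*, **29**, 343–368, 2019.

C. O. Puiu. Rethinking exponential averaging of the Fisher. arXiv:2204.04718, 2022.

C. Simpson and S. Becker. Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method. arXiv:2612.15946, 2026.
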